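# Exact Trade-offs for Portfolios of Anytime Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Streeter and Smith found experimentally that one schedule of anytime heuristics can be fast for several solution-quality objectives at once. We determine how much of this can be guaranteed. We consider nested objectives, deterministic heuristics with integer running times at most $B$, and randomized suspend-and-resume schedules.

Suppose the optimal average times for the separate objectives are at most $\lambda_1\le\dots\le\lambda_K$, in a common unit of arbitrary size. Average times $\mu_1\le\dots\le\mu_K$ can be achieved together, with computation polynomial in $B$ and the input size, if $\sum_j(\lambda_j-\lambda_{j-1})/\mu_j\le 1/4$, where $\lambda_0=0$. Unless NP = RP, this fails for every pair of rational vectors that violates the inequality. We also characterize the trade-offs available with unlimited computation.

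It follows that the best ratio that can be guaranteed for all objectives at once is $(1.544\ldots+o(1))\ln B$. The best polynomial-time ratio is $(4+o(1))\ln B$ unless NP = RP. The latter can be achieved online, with sublinear regret, simultaneously for every objective and every Boolean instance feature.

## 1 Introduction

Solvers for hard optimization problems usually report a sequence of improving solutions. One solver may be quick to find a feasible solution, a second quick to find an optimal one, and a third quick to prove optimality. When we divide CPU time among them, we often do not know which of these events the user is waiting for.

Streeter and Smith [15] proposed making one fictitious copy of each training instance for each objective, and applying a greedy scheduling algorithm to the copies. This gives a 4-approximation for any weighted average of the objectives. Their experiments showed something stronger: a single schedule beat every individual solver on each of three objectives. The same paper proves a simultaneous guarantee of another kind, in which an online algorithm achieves the factor 4 on each of many overlapping sets of instances defined by features.

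It is natural to hope for a similar guarantee across objectives, particularly because the objectives are nested. For a single instance, nesting does give a constant factor, by doubling [6, 12]. We show that for average time over many instances it does not, and we determine exactly what can be guaranteed instead.

Our results are worst-case statements, and we report no experiments. The upper bounds use the suspend-and-resume model, while the lower bounds also hold in the restart model. As in [15], a schedule does not react to the progress of the heuristics; §3.3 discusses this restriction.

### 1.1 Formal setup

An input consists of a set $\mathcal H$ of $k$ deterministic heuristics, a set $\mathcal X$ of $N$ instances, and $K$ objectives. Heuristic $h$ attains objective $j$ on instance $x$ after $T(h,x,j)$ time units. These times are integers with
$$1\le T(h,x,1)\le\dots\le T(h,x,K)\le B.$$

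A *schedule* $S$ is a sequence of pairs $(h,\tau)$, each of which continues the run of $h$ for time $\tau$. Let $T(S,x,j)$ be the first time at which some $h$ has received $T(h,x,j)$ units. Define
$$c_j(S)=\frac1N\sum_{x\in\mathcal X}T(S,x,j),\qquad \mathrm{OPT}_j=\min_S c_j(S).$$
Then $1\le \mathrm{OPT}_1\le\dots\le\mathrm{OPT}_K\le B$. For a randomly chosen schedule, $c_j$ includes the expectation over that choice. The *ratio* of a randomized schedule $S$ is $\max_j c_j(S)/\mathrm{OPT}_j$.

**Definition (attainable pair).** *Let $\lambda,\mu$ be positive nondecreasing vectors of length $K$. The pair $(\lambda,\mu)$ is attainable if, for every $\sigma>0$ and every input with $\mathrm{OPT}_j\le\sigma\lambda_j$ for all $j$, some randomized schedule has $c_j\le\sigma\mu_j$ for all $j$. It is efficiently attainable if such a schedule can be sampled in polynomial time.*

Polynomial time means expected time polynomial in $B$ and the input size. The central quantity is
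$$\kappa(\lambda,\mu)=\sum_{j=1}^K\frac{\Delta_j}{\mu_j},\qquad \Delta_j=\lambda_j-\lambda_{j-1},\quad\lambda_0=0.$$
For $m\ge\mu_1$, let $j(m)=\max\{j:\mu_j\le m\}$. We will use two elementary facts:
$$\int_{\mu_1}^\infty\frac{\lambda_{j(m)}}{m^2}\,dm=\kappa(\lambda,\mu),\qquad \kappa(\lambda,\lambda)\le\min\Big\{K,\ 1+\ln\frac{\lambda_K}{\lambda_1}\Big\}.\tag{1}$$

We often specify a schedule by a *plan*. A plan gives each heuristic a nondecreasing, right-continuous allotment $a_h(v)$ at each virtual time $v$. Its schedule performs the unit steps $\tau=1,\dots,B$ of all heuristics in order of the first $v$ with $a_h(v)\ge\tau$. Anything attained by the allotments at virtual time $v$ is then attained by real time $\sum_h a_h(v)$.

### 1.2 Summary of results

Let
$$\Gamma=\min_{a>0}\frac{e^a-1}{a^2}=1.5441\ldots$$

In §3 we characterize the attainable pairs. In particular, $\kappa\le1/\Gamma$ suffices, and no larger constant does.

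In §4 we show that a rational pair is efficiently attainable if and only if $\kappa\le1/4$, assuming NP ≠ RP. The known threshold of 4 for one objective is the case $K=1$.

We obtain the following optimal worst-case ratios. In each row, the other parameters are unrestricted.

| Parameter | Unlimited computation | Polynomial time (NP ≠ RP) |
|---|---|---|
| $K$ objectives | $K$ | $4K$ |
| Time bound $B$ | $(\Gamma+o(1))\ln B$ | $(4+o(1))\ln B$ |
| $N$ instances | $(\Gamma+o(1))\ln N$ | $(4+o(1))\ln N$ |

The lower bounds in the middle column hold even against the fastest individual heuristic for each objective, which is the comparison made in [15]. In the last two rows, the cost of serving many objectives and the cost of efficient computation do not multiply. Using the greedy algorithm as a black box would give the constant $4\Gamma\approx6.18$, whereas we obtain 4.

In §5 we achieve $(4+o(1))\ln B$ online, for all features and objectives together.

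## 2 Background

In this section we state the earlier results that we extend or use. The first concerns a single objective.

**Theorem 1** (Streeter, Golovin and Smith [14], building on [8]). *For $K=1$, the greedy schedule has ratio at most 4. For every $\epsilon>0$, achieving ratio $4-\epsilon$ is NP-hard.*

Our reduction starts from the following gap problem.

**Theorem 2** (Feige [7]; see Feige, Lovász and Tetali [8]). *For every $\eta>0$, given a family $\mathcal A$ of subsets of $U$ and an integer $p$, it is NP-hard to distinguish the following cases.*

- *Yes: some $p$ sets cover $U$.*
- *No: for every $y\ge0$, any $yp$ sets leave at least an $e^{-y}-\eta$ fraction of $U$ uncovered.*

The statement in [8] uses $(1-1/p)^{yp}$ and bounds $y$ by an arbitrary constant. It implies this form, because bounded $p$ can be handled by enumeration and the condition is vacuous for $y>\ln(1/\eta)$.

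We also use the Mecke equation [10, Chapter 4]. If $\Pi$ is a Poisson process with nonatomic σ-finite intensity $\nu$, and $f\ge0$ is measurable, then
$$\mathbb E\sum_{q\in\Pi}f(q,\Pi\setminus\{q\})=\int\mathbb E f(q,\Pi)\,d\nu(q).\tag{2}$$

## 3 Limits of a Single Schedule

In this section we ignore the cost of computing a schedule. Let $S_i$ be optimal for objective $i$.

### 3.1 Attainable pairs

Suppose $\mathrm{OPT}_i\le\lambda_i$, and we run the schedules $S_i$ in parallel at rates $r_i\ge0$ that sum to one. Because the objectives are nested, the average time for objective $j$ is at most
$$g_j(r)=\min_{i\ge j}\lambda_i/r_i.$$
For positive weights $w$, define $\Phi(w)=\inf_r\sum_jw_jg_j(r)$. The following example shows that in general no schedule does better than this.

**Lemma 1.** *Let $\lambda_1\ge1$, let $P=\lceil\lambda_K\rceil$, and let $W$ be a positive integer. There is an input with $N=B=WP$ and heuristics $h_1,\dots,h_K$ such that*
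$$c_j(h_j)\le(\ln W+2)\lambda_j\quad\text{for all }j,$$
*while every randomized schedule $S$ and every positive $w$ satisfy*
$$\sum_jw_jc_j(S)\ge(\ln W-\ln K-1)\,\Phi(w).$$

*Proof.* Give instance $x\in\{1,\dots,N\}$ the difficulty $d(x)=N/x$. For uniform $x$ and $s\ge1$,
$$1/s-1/N\le\Pr[d(x)>s]\le1/s.$$
For $j>i$, set $T(h_i,x,j)=B$. For $j\le i$, set
$$T(h_i,x,j)=\begin{cases}1&\text{if }\lambda_id(x)\le P,\\ \min\{B,\lceil\lambda_id(x)\rceil\}&\text{otherwise.}\end{cases}$$
Then
$$c_j(h_j)\le1+P\cdot\frac{\lambda_j}{P}+\int_P^B\frac{\lambda_j}{t}\,dt\le(\ln W+2)\lambda_j.\tag{3}$$

It suffices to prove the second claim for deterministic $S$. Suppose $S$ has given time $a_i$ to $h_i$ by time $t<B$. The numbers $r_i(t)=(a_i+P)/(t+KP)$ sum to one. Objective $j$ is still unattained on every instance with
$$d(x)>\max_{i\ge j}\frac{a_i+P}{\lambda_i}=\frac{t+KP}{g_j(r(t))}.$$
The fraction of such instances is at least $g_j(r(t))/(t+KP)-1/N$. Weighting and integrating over $0\le t<B$ gives
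$$\sum_jw_jc_j(S)\ge\Phi(w)\ln(1+W/K)-\sum_jw_j.$$
Finally, $g_j\ge1$ implies $\sum_jw_j\le\Phi(w)$. □

**Theorem 3.** *The following are equivalent.*

1. *The pair $(\lambda,\mu)$ is attainable.*
2. *For all positive $w$, we have $w\cdot\mu\ge\Phi(w)$.*
3. *Some random rate vector $r$ has $\mathbb E g_j(r)\le\mu_j$ for all $j$.*

*These conditions hold whenever $\kappa(\lambda,\mu)\le1/\Gamma$.*

*Proof.* All the conditions are invariant under a common rescaling of $\lambda$ and $\mu$, so assume $\lambda_1\ge1$. Lemma 1, with $\sigma=\ln W+2$ and $W\to\infty$, shows that 1 implies 2. Running the $S_i$ in parallel shows that 3 implies 1.

The set of vectors $\mu$ satisfying 3 is convex and upward closed. It is also closed, because distributions on the simplex form a weakly compact set and each $g_j$ is nonnegative and lower semicontinuous. A vector outside this set is therefore strictly separated from it by nonnegative weights, which can be perturbed to be positive. Thus 2 implies 3.

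For the last claim, let $a$ be the minimizer in the definition of $\Gamma$. Consider the grid $\{e^{a(i+u)}:i\in\mathbb Z\}$, with $u$ uniform in $[0,1)$. Each grid point $m\ge\mu_1$ contributes the rate $\lambda_{j(m)}/m$ to coordinate $j(m)$. Let $\beta$ be the total rate, and let $\bar\mu_j$ be the smallest grid point that is at least $\mu_j$. Using (1),
$$\mathbb E\beta=\kappa/a,\qquad\mathbb E\bar\mu_j=\mu_j(e^a-1)/a.$$
After dividing the rates by $\beta$, we have $g_j(r)\le\beta\bar\mu_j$. By Cauchy–Schwarz,
$$\Phi(w)\le\Big(\mathbb E\sqrt{\beta\,(w\cdot\bar\mu)}\Big)^2\le\mathbb E\beta\cdot\mathbb E[w\cdot\bar\mu]=\Gamma\kappa\,(w\cdot\mu).$$
So $\kappa\le1/\Gamma$ implies 2. □

### 3.2 The best simultaneous ratio

**Theorem 4.** *Every input has a randomized schedule with ratio at most*
$$\min\{K,\ \Gamma(1+\ln B),\ (\Gamma+o(1))\ln N\},$$
*where the last bound applies as $N\to\infty$. Conversely, there are inputs with $N=B\to\infty$ on which every randomized schedule has ratio at least $(\Gamma-o(1))\ln B$. For each $K$ and $\epsilon>0$, there are inputs that force ratio $K-\epsilon$. Both lower bounds hold with $\mathrm{OPT}_j$ replaced by the average time of the best single heuristic.*

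*Proof.* For the upper bounds, take $\lambda_j=\mathrm{OPT}_j$. Equal rates give ratio $K$. Theorem 3 and (1) give $\Gamma(1+\ln B)$.

For the bound in $N$, use the same random grid with $\mu=\lambda$, and put $\epsilon=1/\ln N$. At virtual time $v$, let each grid point $m\in[\lambda_1,v/\epsilon]$ contribute the first $\min\{v,Nm\}$ units of $S_{j(m)}$ to the plan. The total allotment is at most $v(\ln(N/\epsilon)/a+3)$.

The schedule $S_{j(m)}$ attains its objective in average time at most $m$, and hence by time $Nm$ on every instance. So objective $j$ is attained in average virtual time at most $(1+\epsilon)\bar\mu_j$. Taking expectations gives ratio $(\Gamma+o(1))\ln N$.

For the lower bounds, take $\lambda_j=e^{\delta(j-1)}$ and $w_j=1/\lambda_j$. Given $r$, assign each $j$ to an index $i\ge j$ that achieves $g_j(r)$. If $n_i$ objectives are assigned to $i$, their values of $\lambda_i/\lambda_j$ sum to at least $1+e^\delta+\dots+e^{\delta(n_i-1)}$. Therefore
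$$\sum_jw_jg_j(r)\ge\sum_{i:n_i>0}\frac{e^{\delta n_i}-1}{(e^\delta-1)r_i}.\tag{4}$$
Cauchy–Schwarz gives $\sum_{i:n_i>0} n_i^2/r_i\ge K^2$. Also, on the input of Lemma 1, every randomized $S$ satisfies
$$\max_j\frac{c_j(S)}{c_j(h_j)}\ge\frac{\Phi(w)}K\cdot\frac{\ln W-\ln K-1}{\ln W+2}.\tag{5}$$

First let $\delta=\ln3$. Since $(3^n-1)/2\ge n^2$ for positive integers $n$, (4) gives $\Phi(w)\ge K^2$. Letting $W\to\infty$ proves the bound $K-\epsilon$.

Next let $L$ be a large integer, and choose
$$e^\delta=1+1/L,\qquad K=L^2,\qquad W=\lceil e^{\sqrt L}\rceil.\tag{6}$$
Since $e^{\delta n}-1\ge\Gamma\delta^2n^2$, (4) gives
$$\frac{\Phi(w)}K\ge\frac{\Gamma\delta^2K}{e^\delta-1}=(\Gamma-o(1))L.$$
The second factor in (5) tends to one, and $\ln B=(1+o(1))L$. □

Note that this also shows that the constant $1/\Gamma$ in Theorem 3 cannot be increased. With three objectives, as in the experiments of [15], every schedule can be almost three times slower than an individual solver on one of them.

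### 3.3 Watching the heuristics

If the scheduler is told whenever an objective is attained, ratio $e$ is possible by the usual bidding argument [6]. Use the grid with $a=1$ and $\mu_j=\mathrm{OPT}_j$. Run the schedules $S_{j(m)}$ in increasing order of $m$, each until its objective is attained. The average time for objective $j$ is at most $\mathbb E\bar\mu_j/(1-1/e)=e\,\mathrm{OPT}_j$.

However, objectives defined relative to an unknown optimum cannot generally be recognized when they are attained. Seeing the costs of the solutions does not remove the logarithm, as the following example shows.

Take $2^i$ instances of type $i$ for $1\le i\le K$, and let $B=KN$. On type $i$, every heuristic finds at time 1 a solution that meets exactly the objectives below $i$. This solution has the same cost on all instances; only the optimum differs. Heuristic $h_i$ finds an optimal solution at time $N$, and the others find one at time $B$.

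Running $h_j,h_{j-1},\dots,h_1$ for $N$ units each gives
$$\mathrm{OPT}_j\le1+\sum_{i\le j}2^i(j-i+1)\le5\cdot2^j.$$
A scheduler learns nothing until the instance is solved, so it follows a fixed, possibly random, schedule until then. In the order in which it would solve the types, some type $j$ has expected position at least $(K+1)/2$. Then $c_j\ge2^j(K+1)/2$, and the ratio is $\Omega(\log B)$.

## 4 Computing a Schedule

We now give an algorithm for $\kappa\le1/4$, followed by a matching hardness result.

### 4.1 Rounding fractional schedules

A *fractional schedule* is an array $z_{h,\tau,s}\in[0,1]$, indexed by $h\in\mathcal H$ and integers $1\le\tau\le B$ and $0\le s\le kB$. It is nonincreasing in $\tau$, nondecreasing in $s$, and satisfies
$$\sum_{h,\tau}z_{h,\tau,s}\le s,\qquad z_{h,\tau,kB}=1.$$
Each entry represents the event that $h$ has received $\tau$ units by time $s$. Define
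$$\ell(z;x,j)=\sum_{s=0}^{kB-1}\Big(1-\sum_hz_{h,T(h,x,j),s}\Big)^+.$$
This cost lies in $[1,kB]$, is convex in $z$, and is nondecreasing in $j$.

Any schedule $S$ can be put into unit steps without loss, and then gives a 0–1 array with $\ell(z;x,j)\le T(S,x,j)$. Linear programming therefore finds an array $z^j$ whose average cost for objective $j$ is at most $\mathrm{OPT}_j$.

Give $\Omega=\mathcal H\times(0,1]$ the product of counting measure and Lebesgue measure. The element $\omega=(h,\xi)$ describes a run of $h$ whose allotment at time $s$ is
$$A^z_\omega(s)=\big|\{\tau:z_{h,\tau,\min\{\lfloor s\rfloor,kB\}}\ge\xi\}\big|.$$
Thus $\int_\Omega A^z_\omega(s)\,d\omega\le s$.

Fix $x$ and $j$, and let $t^z(\omega)$ be the first time at which this allotment reaches $T(h,x,j)$. The set $\{\omega:t^z(\omega)\le s\}$ has measure $\sum_hz_{h,T(h,x,j),s}$. Choose a set $\Omega^z$ of measure one on which $t^z$ takes its smallest values. Then
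$$\int_{\Omega^z}t^z(\omega)\,d\omega=\ell(z;x,j).\tag{7}$$

The rounding procedure takes, for each real $m$ above some positive threshold, a fractional schedule $z(m)$ and a nondecreasing right-continuous *clock* $s_m(v)$.

---

**Procedure Round**

1. Draw a Poisson process $\Pi$ of pairs $(m,\omega)$ with intensity $(2\,dm/m)\,d\omega$.
2. At virtual time $v$, the point $q=(m,\omega)$ requests the allotment $a_q(v)=A^{z(m)}_\omega(s_m(v))$ for its heuristic.
3. Return the schedule of the plan that gives each heuristic its largest request.

---

**Lemma 2.** *Suppose $\int s_m(v)\,2\,dm/m\le\beta v$ for all $v$. Fix $x$ and $j$, and let $V_m$ be the average, over $\omega\in\Omega^{z(m)}$, of the first $v$ with $s_m(v)\ge t^{z(m)}(\omega)$. For every $m_0$ in the range of $m$, the output $S$ satisfies*
$$\mathbb E\,T(S,x,j)\le\beta\int_{m_0}^\infty V_m\,\frac{2m_0^2}{m^3}\,dm.$$
*If $s_m(v)=bv$, then $V_m=\ell(z(m);x,j)/b$.*

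*Proof.* Let $V(\Pi)$ be the virtual time at which objective $j$ is attained on $x$. Deleting a point cannot decrease it, so
$$T(S,x,j)\le\sum_{q\in\Pi}a_q(V(\Pi))\le\sum_{q\in\Pi}a_q\big(V(\Pi\setminus\{q\})\big).$$
By (2), the expectation of the last sum is at most
$$\mathbb E\int s_m(V(\Pi))\,\frac{2\,dm}m\le\beta\,\mathbb EV(\Pi).$$

Now keep only the points with $\omega\in\Omega^{z(m)}$. Their first coordinates form a Poisson process of intensity $2\,dm/m$. The first one above $m_0$ exceeds $m$ with probability $(m_0/m)^2$. Conditional on its position $m$, its $\omega$ is uniform on $\Omega^{z(m)}$, so this point alone attains the objective in expected virtual time $V_m$. This proves the inequality. The last claim follows from (7). □

In each application below, Round takes polynomial time. We may stop once some heuristic has received $B$ units, and a point requests nothing while its clock is below 1. Our clocks are either delayed in proportion to $m$ or eventually decay as a power of $m$. So only an interval of $\ln m$ of polynomial expected length matters. The real random variables enter only through comparisons and can be generated lazily.

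**Theorem 5.** *A single polynomial-time algorithm, given rational $\lambda,\mu$ and an input with $\mathrm{OPT}_j\le\sigma\lambda_j$ for all $j$, samples a schedule with*
$$c_j(S)\le4\kappa(\lambda,\mu)\,\sigma\mu_j\quad\text{for all }j.$$
*The ratios $4K$, $4(1+\ln B)$ and $(4+o(1))\ln N$ can all be achieved in polynomial time.*

*Proof.* For $m\ge\mu_1$, use $z(m)=z^{j(m)}$ and $s_m(v)=\lambda_{j(m)}v/m$. By (1), we can take $\beta=2\kappa$. If $m\ge\mu_j$, then $j(m)\ge j$, so the average of $V_m$ over the instances is at most $\sigma m$. Lemma 2 with $m_0=\mu_j$ gives
$$c_j(S)\le2\kappa\int_{\mu_j}^\infty\sigma m\,\frac{2\mu_j^2}{m^3}\,dm=4\kappa\sigma\mu_j.$$
This argument used only that $z^j$ has average fractional cost at most $\sigma\lambda_j$.

For the ratios, let $\lambda_j$ be the least multiple of $1/N$ for which some array $z^j$ satisfies two conditions:

- its average cost for objective $j$ is at most $\lambda_j$;
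- at $s=\min\{N\lambda_j,kB\}$, we have $\sum_hz^j_{h,T(h,x,j),s}\ge1$ for every $x$.

These values can be computed by linear programming. They are nondecreasing and satisfy $1\le\lambda_j\le\mathrm{OPT}_j$. Taking $\mu=\lambda$ and using (1) gives the first two ratios.

For the third, keep $\mu=\lambda$ and put $\epsilon=1/\ln N$. Use the clock $s_m(v)=\min\{v,Nm\}$ for $v\ge\epsilon m$, and $s_m(v)=0$ before that. We can take $\beta=2(1+\ln(N/\epsilon))$.

For $m\ge\lambda_j$, the second condition gives $t^{z(m)}\le Nm$ on $\Omega^{z(m)}$. The average of $V_m$ is therefore at most $(1+\epsilon)m$. Lemma 2 gives ratio $4(1+\epsilon)(1+\ln(N/\epsilon))$. □

### 4.2 Hardness

The next theorem shows that the first guarantee of Theorem 5 is optimal for every pair $(\lambda,\mu)$. Its proof combines Lemma 1 with the idea, from [8], of using many differently scaled copies of a hard set system.

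**Theorem 6.** *Assume NP ≠ RP. No rational pair with $\kappa(\lambda,\mu)>1/4$ is efficiently attainable. For any $\epsilon'>0$, no polynomial-time algorithm has ratio $(4-\epsilon')\ln\max\{N,B\}$ for all large $N$ and $B$. For any fixed $K$, none has ratio $(4-\epsilon')K$.*

*Proof.* Rescale so that $\lambda_1,\mu_1\ge1$, and fix a small $\epsilon>0$. The function
$$\psi(s)=\min_{y\ge0}\Big(e^{-y}+\frac y{s^2}\Big)=\begin{cases}1&\text{if }s\le1,\\(1+2\ln s)/s^2&\text{if }s>1\end{cases}$$
is nonincreasing and has integral 4 over $(0,\infty)$. Choose $C$ with $\int_0^C\psi\ge4-\epsilon$. Take a set system $(U,\mathcal A,p)$ from Theorem 2 with $\eta=\epsilon/C$.

*Construction.* Let $P=\lceil\lambda_K\rceil$ and $Q=WP$, where $W$ is a large integer. The instances are the pairs $(x,u)$ with $1\le x\le Q$ and $u\in U$. Call $x$ *easy for $j$* if $\lambda_jQ/x\le P$. There are two kinds of heuristic.

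- Heuristic $h_0$ attains objective $j$ at time 1 whenever $x$ is easy for $j$.
- For each $i$, each $x$ that is not easy for $i$, and each $A\in\mathcal A$, there is a heuristic $h_{i,x,A}$. It attains objectives $1,\dots,i$ on $\{x\}\times A$ after time $\lambda_iQ/(p\,x(x+1))$.

All other entries, and all entries exceeding $Q$, are set to $Q$.

Every entry is at least $1/(2pW)$. Round the entries up to multiples of $1/(pW^2)$, which increases them by a factor of at most $1+2/W$. Measured in that unit, this is a valid input with $B=pW^2Q$ and $N=Q|U|$. We keep the original units for the analysis.

*The yes case.* For objective $j$, first run $h_0$ for time 1. Then process the non-easy values of $x$ in decreasing order, using the $p$ heuristics $h_{j,x,A}$ of a cover for each. Before rounding, $x$ is finished by time $1+\lambda_jQ/x$. At time $1+Q$, switch to running any one heuristic to completion.

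The calculation in (3), with an extra $\lambda_j$ for this last run, gives
$$\mathrm{OPT}_j\le\sigma\lambda_j,\qquad\sigma=(1+2/W)(\ln W+3).$$

*The no case.* Fix a schedule and a time $t<Q$. Let $py_{j,x}$ be the number of heuristics $h_{i,x,A}$ with $i\ge j$ that have received their stated time. Put
$$Y_j=\sum_x\frac{Q\,y_{j,x}}{x(x+1)},\qquad Z_j=Y_j+\frac{3CP}{\lambda_j}.$$
Since $\sum_{j\le i}\Delta_j=\lambda_i$, the sum $\sum_j\Delta_jY_j$ is at most the time spent on completed runs. Hence
$$\sum_j\Delta_jZ_j\le t+3CKP.\tag{8}$$

Let $R_j$ be the fraction of instances on which objective $j$ is unattained, and let $x_0=2Q/Z_j$. We have $Cx_0<\lambda_jQ/P\le Q$, so no $x\le Cx_0$ is easy for $j$. Theorem 2 now gives
$$\begin{aligned}R_j+\frac{x_0^2}{Q^2}Y_j&\ge\frac1Q\sum_{1\le x\le Cx_0}\Big(e^{-y_{j,x}}-\eta+\frac{x_0^2\,y_{j,x}}{(x+1)^2}\Big)\\&\ge\frac1Q\sum_{1\le x\le Cx_0}\Big(\psi\Big(\frac{x+1}{x_0}\Big)-\eta\Big)\ \ge\ \frac{(4-2\epsilon)x_0-2}{Q}.\end{aligned}$$
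The last step compares the sum with an integral, using that $\psi$ is nonincreasing and at most 1. Substituting for $x_0$ and using $Y_j\le Z_j$,
$$R_j\ge4(1-\epsilon)/Z_j-2/Q.$$

Take $w_j=\Delta_j/\mu_j^2$, so that $w\cdot\mu=\kappa$ and $\sum_jw_j\le\kappa$. By Cauchy–Schwarz and (8),
$$\sum_j\frac{w_j}{Z_j}\ge\frac{\kappa^2}{t+3CKP}.$$
Integrating over $0\le t<Q$ shows that every schedule satisfies
$$\sum_jw_jc_j(S)\ge\kappa\Big(4(1-\epsilon)\kappa\ln\frac W{3CK}-2\Big).\tag{9}$$

*Distinguishing the cases.* In the yes case, an algorithm attaining $(\lambda,\mu)$ has expected weighted cost at most $\sigma\kappa$. If $W\to\infty$ with $\ln K=o(\ln W)$, the bound (9) exceeds this by a factor of $4(1-\epsilon)\kappa-o(1)$.

For $\kappa>1/4$, choose $\epsilon$ and then $W$ so that this factor is a constant above one. Run the algorithm and accept if its output violates (9). We never accept in the no case. By Markov's inequality, we accept with constant probability in the yes case, even with a polynomial cutoff on running time. Thus NP = RP.

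For fixed $K$, take $\lambda_j=D^{j-1}$ and $\mu=(4-\epsilon')K\lambda$. Then $\kappa>1/4$ for large $D$.

For the logarithmic bound, let $s$ be the size of the set system. Use the parameters (6) with $L=\lceil D\ln s\rceil$, for a large constant $D$. The construction has polynomial size, and
$$\kappa(\lambda,\lambda)=1+\frac{L^2-1}{L+1}=L,\qquad\ln\max\{N,B\}\le(1+1/D+o(1))L.$$
The stated ratio would therefore attain, on these inputs, a pair whose $\kappa$ exceeds $1/4$ by a constant. The same test applies. □

## 5 Exploiting Features

We now turn to the online setting of [15]. Instances $x_1,\dots,x_n$ are fixed in advance and arrive one at a time, each labeled with $M$ Boolean features. The algorithm sees the features before choosing a schedule $S_i$. Afterwards it may *explore*, running every heuristic to completion to learn all the values $T(h,x_i,j)$.

The optimal times are now unknown and differ from one feature to another. We therefore need a way of combining schedules that does not use them. For $B\ge3$, put $\epsilon=1/\ln B$ and
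$$\alpha=(2+4\epsilon)\big(2\ln(B/\epsilon)+4\big)=(4+o(1))\ln B.$$

**Lemma 3.** *Given fractional schedules $z_e$, objectives $j_e$, and nonnegative weights $w_e$ summing to one, we can sample in polynomial time a schedule $S$ such that, for every instance $x$,*
$$\sum_ew_e\,\mathbb E\,T(S,x,j_e)\le\alpha\sum_ew_e\,\ell(z_e;x,j_e).$$

*Proof.* Partition $(0,1]$ into intervals of lengths $w_e$, placing higher objectives nearer to zero. Let $e(u)$ be the owner of $u$. Apply Round on $m\ge1$ with the following choices.

- For $m\le B/\epsilon$, use $z_{e(1/m)}$ with clock $v$.
- For $m>B/\epsilon$, use a schedule that first runs one heuristic to completion, with clock $v\sqrt{B/(\epsilon m)}$.

Then we can take $\beta=2\ln(B/\epsilon)+4$. Define
$$G(u)=\begin{cases}\ell(z_{e(u)};x,j_{e(u)})&\text{if }u\ge\epsilon/B,\\ \sqrt{\epsilon B/u}&\text{otherwise.}\end{cases}$$
For objective $j_{e(u_0)}$ and $u\le u_0$, nesting gives $V_{1/u}\le G(u)$. Apply Lemma 2 with $m_0=1/u_0$ and average over $u_0$. The left side of the claim is at most
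$$\beta\int_0^1\!\!\int_0^{u_0}G(u)\frac{2u}{u_0^2}\,du\,du_0\le2\beta\int_0^1G(u)\,du\le2\beta\Big(\sum_ew_e\ell(z_e;x,j_e)+2\epsilon\Big).$$
The claim follows because $\ell\ge1$. □

We create one sleeping expert [4] for each pair of a feature and an objective. Each expert learns a fractional schedule by projected subgradient descent, in the spirit of [9].

---

**Online algorithm**

Set $\gamma=n^{-1/3}$ and $\theta=n^{-2/3}/(\alpha kB)$. Give each expert $e=(f,j)$ a score $R_e=0$ and an arbitrary fractional schedule $z_e$.

For $i=1,\dots,n$:

1. Call $(f,j)$ awake if $f$ is true on $x_i$. Give the awake experts weights proportional to $\exp(\theta R_e)$.
2. Draw $S_i$ using Lemma 3 and run it. If no expert is awake, run any heuristic.
3. With probability $\gamma$, explore and update each awake expert $e=(f,j)$:
   - Add $\big(T(S_i,x_i,j)-\alpha\,\ell(z_e;x_i,j)\big)/\gamma$ to $R_e$.
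   - Take a projected subgradient step, with step size $n^{-2/3}$, on $\ell(\cdot\,;x_i,j)/\gamma$.

---

**Theorem 7.** *Let $B\ge3$, and let $I_f$ be the set of rounds on which feature $f$ is true. Simultaneously for every feature $f$ and objective $j$,*
$$\mathbb E\sum_{i\in I_f}T(S_i,x_i,j)\le\alpha\min_S\sum_{i\in I_f}T(S,x_i,j)+\mathrm{poly}(k,B)\,\big(1+\ln(MK)\big)\,n^{2/3}.$$
*The expected time spent exploring is at most $kBn^{2/3}$, and each round takes polynomial computation.*

*Proof.* Consider the potential $\Psi=\sum_e\exp(\theta R_e)$, and let $d_e$ be the change in $R_e$ during a round. Conditional on the past, Lemma 3 gives
$$\sum_e\exp(\theta R_e)\,\mathbb Ed_e\le0.$$
Both $T(S_i,x_i,j)$ and $\ell$ are at most $kB$. So $|\theta d_e|\le1$ and $\mathbb E(\theta d_e)^2\le1/n$.

Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, the expected potential grows by a factor of at most $1+1/n$ per round. By Jensen's inequality, each final score satisfies $\mathbb ER_e\le(1+\ln(MK))/\theta$. The updates are unbiased, so
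$$\mathbb E\sum_{i\in I_f}T(S_i,x_i,j)\le\alpha\,\mathbb E\sum_{i\in I_f}\ell(z_{e,i};x_i,j)+\frac{1+\ln(MK)}\theta,$$
where $z_{e,i}$ is the array of $e=(f,j)$ at the start of round $i$.

Projected descent with step size $\zeta$ and vectors $\hat g_i$, on a convex set of diameter $D$, has linearized regret at most $D^2/(2\zeta)+(\zeta/2)\sum_i\|\hat g_i\|^2$ [16]. Here $D\le\mathrm{poly}(k,B)$, and the $\hat g_i$ are unbiased subgradients with $\mathbb E\|\hat g_i\|^2\le\mathrm{poly}(k,B)/\gamma$. The expected regret is thus at most $\mathrm{poly}(k,B)\,n^{2/3}$.

Comparing with the array of the best schedule for $(f,j)$ proves the inequality. Each exploration costs at most $kB$. □

The leading constant 4 cannot be improved by a polynomial-time algorithm with additive term $\mathrm{poly}(k,K,B)\,n^{1-\Omega(1)}$, unless NP = RP. To see this, feed such an algorithm polynomially many random instances from an offline input, and return the schedule of a random round. Its ratio would contradict Theorem 6. The same argument with Theorem 4 shows that $(\Gamma-o(1))\ln B$ is necessary even with unlimited computation.

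## 6 Related Work

Earlier guarantees for solver schedules concern one objective at a time, while simultaneous guarantees have mostly been studied for other problems. We discuss the two lines of work in turn.

### 6.1 Scheduling heuristics

The closest work is that of Streeter and Smith [15], which supplies the anytime objectives and the setting with features. Their results also cover randomized heuristics and the restart model, which our upper bounds do not.

Luby, Sinclair and Zuckerman [11] proved that a logarithmic loss is unavoidable when restarting a heuristic whose running-time distribution is unknown. Lemma 1 likewise makes many scales compete for the processor, although here all the running times are known.

For min-sum set cover, Bansal et al. [2] obtained the factor 4 against a time-indexed linear program. Bansal, Huang and Zhu [3] used Poisson rounding to obtain the same factor for the correlated Pandora's problem. Round builds on these ideas. Its new ingredient is that different scales of one Poisson process draw on solutions for different objectives. The factor 4 then pays both for rounding and for selecting which objectives to serve.

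Gergatsouli and Tzamos [9] combined online convex optimization, rounding and paid exploration for a single objective. The exponential potential used in §5 is standard [5].

### 6.2 Simultaneous guarantees

Doubling makes contract algorithms interruptible at a constant loss [12], and randomly shifted geometric grids are standard in online bidding [6]. Stein and Wein [13] proved the existence of machine schedules that are good for both makespan and total weighted completion time.

The quantity $\kappa(\lambda,\lambda)$ also appears in Ball and Queyranne's competitive analysis of booking with several fare classes [1]. We are not aware of earlier characterizations like Theorems 3, 5 and 6 for algorithm portfolios.

## 7 Conclusions

We studied how well one randomized suspend-and-resume schedule of deterministic heuristics can serve nested objectives. Our main findings are as follows.

1. No constant ratio is possible, even against individual heuristics. In the worst case, running the separately optimal schedules in parallel at random fixed rates cannot be improved.
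2. Assuming NP ≠ RP, the efficiently attainable trade-offs are exactly those with $\kappa\le1/4$.
3. The asymptotically optimal efficient ratio, $(4+o(1))\ln B$, remains achievable online with overlapping features.

We have not determined the sharp constants for deterministic schedules or for the restart model. Our lower bounds apply to both.
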